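# Between parallel and sequential reclaiming: a square-root law for the placement of inactive bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicore reclaiming lets a reservation execute beyond its budget by using the bandwidth of inactive servers. Parallel reclaiming spreads this bandwidth over all $m$ processors, while sequential reclaiming leaves it on one. We ask how much utilisation global EDF can admit if each server leaves its bandwidth on at most $k$ processors, chosen as well as possible on-line, and later takes it back from the same ones. We assume bandwidths at most $u\le 1/3$, the usual budget rule without initial spare bandwidth, and a dispatcher that does not move executing servers when another server stops. The answer is $m-\sqrt{m(m-k)u}+O(mu)$. We determine it to within $u$ for $k\ge2$, and Worst-Fit attains it to within $mu$ for $k=1$. We also give two modified rules that update one processor per event and avoid the square-root loss.

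## 1 Introduction

CPU reservations protect real-time tasks from one another by giving each task a budget per period. Budgets are hard to size, so a scheduler may also *reclaim* the bandwidth that inactive reservations are not using. This must not endanger the deadlines of the other reservations.

Abeni, Lipari, Parri and Sun [2] extended the GRUB reclaiming algorithm to global EDF in two ways. *Parallel reclaiming* divides the bandwidth of an inactive server equally among the $m$ processors, so an exact implementation must notify all of them at every change. *Sequential reclaiming* leaves the bandwidth on one processor, where the server collects it when it wakes up. The latter is cheaper, and it is the strategy followed by Linux [13]. The report [2] mentions Best-Fit and Worst-Fit as ways to choose the processor and leaves the choice unexplored.

These two schemes are the ends of a range. Let a server leave its bandwidth on up to $k$ processors, chosen by the best possible policy. *How much utilisation can then be admitted?*

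Let $u$ bound the bandwidth of each server, and define

$$z=\frac{ku}{2}+\sqrt{m(m-k)u+\frac{k^2u^2}{4}},\qquad U^\star=m-z. \tag{1}$$

We keep the budget rule of [2], without initial spare bandwidth. Policies are deterministic and on-line, and the dispatcher does not move executing servers when another server stops. We prove that the best utilisation bound $B_k$ satisfies

$$U^\star\le B_k\le U^\star+u\qquad(2\le k\le m,\ u\le 1/3), \tag{2}$$

$$U^\star-(m-1)u\le B_1\le U^\star+u. \tag{3}$$

For $k=m$ the lost capacity is $(m-1)u$. Leaving out even one processor makes it proportional to $\sqrt u$ for small $u$. Above $U^\star+\lceil z\rceil u$, every policy can make a task that never overruns its budget miss a deadline. In particular, the claim in [2] that sequential reclaiming is safe under the Goossens–Funk–Baruah (GFB) test is incorrect, and no choice of processor repairs it.

We then remove the square-root loss in two ways, each updating a single processor per event.

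1. A different floor on the budget rate restores the GFB test for every placement. For the placement implemented in [2], this floor is also necessary among continuous, monotone rules that depend only on the server's bandwidth and the local inactive bandwidth.
2. If a waking server may collect its bandwidth from a different processor, the bound $m-2(m-1)u$ is achievable with the original floor.

Section 2 discusses earlier work. Sections 3 and 4 give the model and the background. Section 5 describes the rules, Section 6 contains the theorems and their proofs, and Section 7 concludes.

## 2 Related work

The Constant Bandwidth Server (CBS) is due to Abeni and Buttazzo [1], and was carried over to multiprocessors in [3]. GRUB [7] adds reclaiming on one processor. M-CASH [9] reclaims under global EDF, and treats aperiodic servers much as parallel reclaiming does.

The closest work is [2], from which we take the model and the budget rule. Zahaf, Lipari and Abeni [13] compare Best-Fit and Worst-Fit by simulation, but they place tasks under partitioned scheduling, whereas we place inactive bandwidth under global scheduling. Tang, Anderson and Abeni [11] study defects of the Linux scheduler that concern tardiness and affinities.

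A processor that holds inactive bandwidth drains budgets slowly, so it resembles a slow processor of a uniform platform. The analysis of EDF on such platforms [4] assigns earlier deadlines to faster processors. Yang and Anderson [12] show the harm done by jobs that remain on slow processors under non-preemptive scheduling. In our problem the speeds vary with the workload, and the placement policy controls them in part.

Our Lemma 1 adapts the waiting-or-executing argument of Phillips et al. [10] and of [4, 5] to variable rates. Our placements use Graham's list-scheduling estimate [6] and McNaughton's wrap-around rule [8].

## 3 System model and definitions

There are $m\ge2$ identical processors and finitely many servers. Server $S_i$ has maximum budget $Q_i$, period $P_i$ and bandwidth $U_i=Q_i/P_i\le u\le1$. We write $U=\sum_iU_i$.

Each server serves one task, which is an arbitrary sequence of jobs. The scheduler learns of an arrival or a completion only when it happens. A task is *hard* if its jobs arrive at least $P_i$ apart, execute for at most $Q_i$, and have relative deadline $P_i$. Bounded intervals contain finitely many events and scheduling decisions.

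Global EDF (G-EDF) executes the $m$ contending servers with the earliest deadlines, or all of them if there are fewer. A deterministic *dispatcher* breaks ties and assigns these servers to processors.

**Definition 1.** A dispatcher is *lazy* if, at any instant when no server starts contending, every executing server that is still contending keeps its processor.

A lazy dispatcher may inspect all scheduler variables, and may rearrange the servers freely whenever one starts contending. Our positive results hold for every dispatcher. Our negative results hold for every lazy one.

## 4 Background

### 4.1 CBS and multicore GRUB

Server $S_i$ has a current budget $q_i$ and a deadline $d_i$. It starts Inactive and follows these rules [2].

- A job arriving at an Inactive server at time $t$ sets $q_i=Q_i$ and $d_i=t+P_i$, and makes the server ActiveContending.
- When its last pending job completes, the server becomes ActiveNonContending. An arrival in that state makes it contend again, with $q_i$ and $d_i$ unchanged.
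- An ActiveNonContending server becomes Inactive as soon as $q_i\ge(d_i-t)U_i$, hence no later than $d_i$.
- A server that exhausts its budget with work pending is Recharging until $d_i$. It then contends with budget $Q_i$ and deadline $d_i+P_i$.

At a given instant, completions are processed first and arrivals last, and then the dispatcher is called.

Let $U_{\mathsf{inact}}$ be the total bandwidth of the Inactive servers. It is divided into *pools* $x_1,\dots,x_m$, one per processor, with $\sum_px_p=U_{\mathsf{inact}}$. While $S_i$ executes on processor $p$, its budget decreases at the *rate*

$$r_i=\max\{U_i,\ 1-x_p\}. \tag{4}$$

We call the term $U_i$ the *floor*. The budget of a server that is not executing does not decrease.

### 4.2 Admission control tests

A server *misses its deadline* if it still has both pending work and positive budget when that deadline is reached. A scheduler is *safe* for a server set if no choice of jobs causes such a miss. It has *utilisation bound* $B$ if it is safe for every set with $U\le B$ and all $U_i\le u$.

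If a scheduler is safe and its rates are at most 1, hard tasks meet their deadlines. Indeed, by induction each job finds its server Inactive, cannot exhaust the budget before completing, and therefore completes by the server deadline.

Without reclaiming, the GFB test [5, 3] guarantees safety when

$$U\le m-(m-1)u. \tag{5}$$

## 5 Reclaiming rules

### 5.1 $k$-way reclaiming

**Definition 2.** A *$k$-way policy* acts whenever a server becomes Inactive, and on all servers at time 0. It splits $U_i$ into at most $k$ non-negative shares and adds them to the pools. When the server is activated again, the same shares are removed from the same pools.

The policy is deterministic, and may use all server parameters and the entire past. We denote by $B_k$ the supremum of the utilisation bounds of rule (4), over all $k$-way policies and lazy dispatchers.

Parallel reclaiming is the $m$-way policy with equal shares. Sequential reclaiming is the case $k=1$. Its implementation in [2] uses the *last-CPU* policy, which picks the processor where the server last executed (and any processor at time 0).

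**Example.** Take $m=2$, four servers with $(Q,P)=(4,12)$, and a server $H$ with $(Q,P)=(27,81)$. All bandwidths equal $1/3$, so (5) holds. Fix any 1-way policy and lazy dispatcher.

Two of the four small servers have their bandwidth on the same processor $p$. Keep them silent until time 72, so that $x_p\ge2/3$. The other two release jobs at times $0,12,\dots,60$. Each time, the job dispatched on $p$ executes for 3 units and the other for 4.

Give $H$ a job of length 63 at time 0. In every 12 units it executes for 9 on $p$, at rate $1/3$, so at time 72 it has budget 9. Now let all four small servers release jobs of length 4. Since $H$ executes throughout $[72,81]$, only 15 units remain for them before time 84. A hard task misses its deadline.

The proof in [2] represents reclaimed bandwidth by micro-jobs fixed to a processor. Such a micro-job delays the server on that processor even when another processor is idle. The resulting schedule is not a G-EDF schedule, so GFB does not apply to it.

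We now give two nearly optimal policies. Put $c=u/z$, with $z$ as in (1).

**Worst-Fit** ($k=1$). Add $U_i$ to a smallest pool.

**Wrap-around** ($k\ge2$, $u\le1/3$, $U\le U^\star$). Lay segments of lengths $U_i$ end to end in $[0,U^\star]$, and cut this interval into $m$ equal parts. Let $b_{ip}$ be the length of segment $i$ inside part $p$. We show in Section 6.2 that it is positive for at most two values of $p$. Assign to $S_i$ any $k$ processors that include these, and give each assigned processor $p$ the share

$$cU_i+(1-kc)\,b_{ip}. \tag{6}$$

The table evaluates (2) and (3), with intervals rounded outwards.

| $m$ | $u$ | $B_1$ | $B_2$ | $B_{m-1}$ | $B_m$ (GFB) |
|---|---|---|---|---|---|
| 4 | 0.1 | 2.55–2.96 | 3.00–3.10 | 3.20–3.30 | 3.70 |
| 16 | 0.1 | 9.55–11.16 | 11.16–11.27 | 13.77–13.88 | 14.50 |
| 16 | 0.01 | 14.29–14.46 | 14.49–14.51 | 15.51–15.53 | 15.85 |

### 5.2 Sequential reclaiming with a corrected floor

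Keep any 1-way policy and replace (4) by

$$r_i=\max\left\{U_i\,\frac{m-x_p}{m-U+U_i},\ 1-x_p\right\}. \tag{7}$$

The only variable in this rule is the local pool. Under (5) the rule is safe and its rates are at most 1.

The higher floor is needed only while the server is behind schedule, that is, while $q_i>(d_i-t)U_i$. At other times it is safe to charge (4), by Lemma 1.

**Initialisation of the pools.** To reclaim unreserved capacity, [2] adds a constant $1-s$ to each pool. If $U+(m-1)u\le ms\le m$, the corresponding rule is

$$r_i=\max\left\{U_i\,\frac{ms-x_p}{ms-U+U_i},\ s-x_p\right\},$$

where $x_p$ excludes the constant. Its rates are at most $s$, and it is safe by Lemma 1 with $M=ms$. Everywhere else we take $s=1$.

### 5.3 Balanced reclaiming

Here a server need not collect its bandwidth where it left it. A server that becomes Inactive adds $U_i$ to a smallest pool. A server that is activated subtracts $U_i$ from a largest pool. Pools may become negative, so the rate (4) is capped at 1.

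Each event reads the pools but changes only one. The admission test is

$$U\le m-2(m-1)u. \tag{8}$$

## 6 Proofs of correctness and optimality

### 6.1 A sufficient condition for safety

The *lag* of a server that is not Inactive is $\ell_i(t)=q_i-(d_i-t)U_i$. It has slope $U_i-r_i$ while the server executes, and slope $U_i$ otherwise. Only an ActiveContending server can have positive lag.

**Lemma 1.** *Let $M\ge U$. Suppose the rates are non-negative and piecewise constant, and at all times:*

*(i) if all processors are busy, the rates sum to at least $M-U_{\mathsf{inact}}$;*

*(ii) every executing server with positive lag has*
$$r_i\ge U_i\,\frac{M-U_{\mathsf{inact}}}{M-U+U_i}.$$

*Then no server misses its deadline.*

*Proof.* Suppose the first miss occurs at $t^*$. Let $\mathcal A(t)$ be the set of servers that are not Inactive and have $d_i\le t^*$. Define

$$\Psi(t)=\sum_{i\in\mathcal A(t)}\ell_i(t)+(M-U)\max\Bigl\{0,\ \max_{i\in\mathcal A(t)}\frac{\ell_i(t)}{U_i}\Bigr\}.$$

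This function is piecewise linear, and $\Psi(0)=0$. A server is activated with lag 0, has lag 0 before and after a recharge, and becomes Inactive with non-negative lag. Hence $\Psi$ has no upward jumps.

Where $\Psi>0$, some lag in $\mathcal A$ is positive. Consider a linear piece on which $\Psi>0$ and a fixed server $S_j$ attains the maximum. Then $S_j$ is contending. The bandwidths in $\mathcal A$ sum to at most $U-U_{\mathsf{inact}}$.

If $S_j$ waits, all processors execute members of $\mathcal A$, and (i) gives

$$\Psi'\le(U-U_{\mathsf{inact}})-(M-U_{\mathsf{inact}})+(M-U)=0.$$

If $S_j$ executes, (ii) gives

$$\Psi'\le(U-U_{\mathsf{inact}})-r_j+(M-U)\Bigl(1-\frac{r_j}{U_j}\Bigr)=M-U_{\mathsf{inact}}-r_j\,\frac{M-U+U_j}{U_j}\le0.$$

So $\Psi$ never becomes positive. At $t^*$, however, every member of $\mathcal A$ has $\ell_i\ge q_i\ge0$, and the server that misses has $q_i>0$. Thus $\Psi(t^*)>0$, a contradiction. ∎

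### 6.2 Proof for $k$-way reclaiming

By (1), $U^\star$ is the smaller root of $(m-W)^2=u(m^2-kW)$, and the other root is at least $m$. At $W=0$ the left side is at least the right side. Therefore $0\le U^\star<m$, and

$$(m-W)^2<u(m^2-kW)\qquad\text{for }U^\star<W<m. \tag{9}$$

From $z^2=u(m^2-kU^\star)$ we get $umz\le z^2\le um^2$, and also $z=c(m^2-kU^\star)$. Hence

$$mu\le z\le m\sqrt u,\qquad c\le\frac1m,\qquad (1-kc)\,\frac{U^\star}{m}=1-mc. \tag{10}$$

**Lemma 2.** *Rule (4) is safe if $U\le U^\star+u$ and every pool always satisfies $x_p-cU_{\mathsf{inact}}\le1-mc$.*

*Proof.* By (10), $U\le m$. Apply Lemma 1 with $M=m$. Condition (i) follows from $r_i\ge1-x_p$. For (ii), note that

$$\frac{U_i}{m-U+U_i}\le\frac{u}{m-U+u}\le c,\qquad r_i\ge1-x_p\ge c\,(m-U_{\mathsf{inact}}).\qquad∎$$

For $k=m$ we have $z=mu$ and $c=1/m$. Lemma 2 then confirms the result of [2] that parallel reclaiming is safe under (5).

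**Theorem 1.** *Use rule (4) and any dispatcher. For $k=1$, Worst-Fit has utilisation bound $U^\star-(m-1)u$. For $k\ge2$ and $u\le1/3$, Wrap-around has utilisation bound $U^\star$.*

*Proof.* Just after Worst-Fit adds $U_i$ to a pool, that pool holds at most

$$\frac{U-U_i}{m}+U_i\le\frac{U+(m-1)u}{m}\le\frac{U^\star}{m}.$$

Pools increase at no other time. Since $x_p\le U_{\mathsf{inact}}$, (10) gives $x_p-cU_{\mathsf{inact}}\le(1-c)x_p\le1-mc$.

For Wrap-around, each part has length $U^\star/m\ge1-\sqrt u\ge u$, so a segment overlaps at most two parts. The shares (6) are non-negative and sum to $U_i$. Summing them over the Inactive servers gives

$$x_p-cU_{\mathsf{inact}}\le(1-kc)\sum_ib_{ip}\le(1-kc)\frac{U^\star}{m}=1-mc.$$

Lemma 2 applies in both cases. ∎

### 6.3 Proof that no placement does much better

We keep asleep the servers that placed bandwidth on one processor. The other servers periodically occupy the whole platform, and their completions steer a long job onto that processor. The job then carries too much budget towards its deadline.

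**Theorem 2.** *Use rule (4), any $k$-way policy and any lazy dispatcher. Each of the following happens for some server set with $U\le B$ and all $U_i\le u$.*

*(a) If $B>U^\star+u$, a server misses its deadline.*

*(b) If $B>U^\star+\lceil z\rceil u$, a hard task misses its deadline, and no server misses an earlier one.*

*Proof.* Let $h=1$ in (a) and $h=\lceil z\rceil$ in (b), so $1\le h\le m$.

**The servers.** Choose $W$ with $U^\star<W<\min\{m,B-hu\}$. Choose an integer $N$ so large that $\varepsilon=W/N$ satisfies

$$\varepsilon\le u,\qquad\varepsilon\le1-W/m,\qquad W+(2m+1)\varepsilon+hu\le B.$$

By (9), the number

$$\delta=\min\Bigl\{u-\frac{(m-W)^2}{m^2-kW},\ \frac{u\varepsilon}{2}\Bigr\}$$

is positive. Put $\tau_{h+1}=\lceil2/\varepsilon\rceil$, and for $j=h,\dots,1$ choose an integer $\tau_j$ with $\delta\tau_j>\tau_{j+1}+1$. Let $E=\tau_1$. The set consists of:

- $N+2m$ *light* servers with budget $\varepsilon$ and period 1, of which $N$ are called *candidates*;
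- servers $H_1,\dots,H_h$, where $H_j$ has bandwidth $u$ and period $\tau_j+j/m$;
- a server $V$ with bandwidth $\varepsilon$ and period $\tau_{h+1}+2$.

All parameters are now fixed, and the policy makes its initial placement.

**Choosing a processor.** Let $a_q$ be the total share of the candidates on processor $q$. We choose a processor $p$, a set $\mathcal D$ of candidates that will stay Inactive, a time $\theta\in[0,W/m]$, and integers $n_q\ge0$. Shares of servers outside $\mathcal D$ can only lower the rates.

*Case 1: some $a_p\ge1-u$.* Let $\mathcal D$ contain all candidates, and put $\theta=0$ and all $n_q=0$. On $p$, each $H_j$ has rate $u$.

*Case 2: all $a_q<1-u$.* Let $K_q\le W$ be the total bandwidth of the candidates with a positive share on $q$. Each candidate uses at most $k$ processors, so

$$\sum_q(1-a_q)=m-W,\qquad\sum_q(m-K_q)\ge m^2-kW.$$

Hence some $p$ satisfies

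$$\frac{1-a_p}{m-K_p}\le\frac{m-W}{m^2-kW}.$$

Let $\mathcal D$ be the candidates with a positive share on $p$, and put $\theta=(W-K_p)/(m-K_p)$. Then

$$(1-\theta)(1-a_p)\le\frac{(m-W)^2}{m^2-kW}\le u-\delta. \tag{11}$$

Let $y_q$ be the total share of $\mathcal D$ on $q$. We have $y_p=a_p$, $y_q<1-u$ and $\sum_qy_q=K_p$. While $\mathcal D$ is Inactive, every rate on $q$ is at most $1-y_q$. Put $n_q=\lceil\theta(1-y_q)/\varepsilon\rceil$. Then $\sum_qn_q\le(W-K_p)/\varepsilon+m$.

In both cases, at least $m+\sum_qn_q$ light servers lie outside $\mathcal D$.

**One round.** A round lasts one time unit, and we measure time from its start. At time 0, exactly $m+\sum_qn_q$ light servers outside $\mathcal D$ release a job. Nothing arrives later in the round. We decide when each job completes after seeing where it is dispatched. As the scheduler is deterministic and on-line, this defines a fixed input.

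On each processor $q$, let the first $n_q$ jobs execute for $\theta/n_q$ each. Each consumes at most $\varepsilon$ of budget. By laziness, each completion hands the processor to a waiting light job and moves nothing else.

At time $\theta$ exactly $m$ light jobs remain, one on each processor. Let them complete at distinct instants in $(\theta+\varepsilon/2,\theta+\varepsilon)$, in an order of our choice. No light server is throttled, and all are Inactive again by time 1.

Suppose $H_1,\dots,H_j$ are contending, with increasing deadlines that lie beyond the round. Free $p$ as the $j$-th processor. The $i$-th processor to be freed goes to $H_i$, so $H_j$ executes only on $p$ in this round. It consumes at most $u-\delta$ of budget. In Case 1 this is because $(1-\varepsilon/2)u\le u-\delta$, and in Case 2 it follows from (11).

**The stages.** Give $H_j$ a long job at time $E-\tau_j$, so that its deadline is $E+j/m$. Fill the interval $[E-\tau_j,E-\tau_{j+1})$ with rounds in which $p$ is freed $j$-th. At the end of this interval, the budget of $H_j$ is at least

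$$u\tau_j-(u-\delta)\tau_j=\delta\tau_j>\tau_{j+1}+1.$$

Rates never exceed 1, so $H_j$ cannot exhaust its budget by its deadline, wherever it executes afterwards. In particular it contends throughout the later stages. If its job is long enough, it misses its deadline. This proves (a).

**The hard task.** For (b), let the jobs of all the $H_j$ complete at time $E$. At time $E-\tau_{h+1}$, give $V$ a job whose length equals its budget $\varepsilon(\tau_{h+1}+2)>2$. Its deadline is $E+2$.

Put $g=\lceil1/\varepsilon\rceil$. At each multiple of $1/g$ in $[E-\tau_{h+1},E)$, release $m-h$ light jobs of length $1/g$, reusing each light server after exactly one time unit. The servers of $\mathcal D$ may now be used too. There are enough servers, since $m-h\le U^\star<W$ implies $(m-h)g\le N+m$.

Throughout this interval, exactly $m$ contending servers have deadlines earlier than $E+2$. They all execute and meet their deadlines. So $V$ does not execute before $E$, and its job cannot complete by $E+2$. ∎

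Theorems 1 and 2 prove (2) and (3). Since $0\le z-\sqrt{m(m-k)u}\le ku$, for $u\le1/3$ we obtain

$$B_k=m-\sqrt{m(m-k)u}+O(mu),$$

with an absolute constant. By part (b), the same formula holds if only the deadlines of hard tasks must be protected.

### 6.4 Proof for the corrected floor

Fix $m$, $u$ and $U\le m$. A *local rule* charges a server of bandwidth $v$ at rate $f(v,x)$ when the pool of its processor is $x$. Here $0<v\le u$ and $0\le x\le U-v$. We require $f$ to be continuous and non-increasing in $x$, with $\max\{0,1-x\}\le f(v,x)\le1$.

**Theorem 3.** *Consider all server sets with total bandwidth $U$ and all $U_i\le u$. For a local rule $f$, the following are equivalent.*

1. *The rule is safe for these sets with every 1-way policy and every dispatcher.*
2. *The rule is safe for these sets with the last-CPU policy and some lazy dispatcher.*
3. *For all $v$ and $x$,*
$$f(v,x)\ge v\,\frac{m-x}{m-U+v}. \tag{12}$$

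*Consequently, under (5), rule (7) is the pointwise smallest local rule with these properties.*

*Proof.* Since $x_p\le U_{\mathsf{inact}}$, Lemma 1 with $M=m$ shows that 3 implies 1. Clearly 1 implies 2. Under (5) the rates in (7) are at most 1, so (7) is a local rule, and the last claim follows from the equivalence.

It remains to show that 2 implies 3. Suppose (12) fails. Then $v<U$, because $f(v,0)=1$. By continuity, (12) fails at some rational $x\in(0,U-v)$. Taking a rational $\theta>0$ slightly below $(U-v-x)/(m-x)<1$, we have

$$x+\theta(m-x)<U-v,\qquad(1-\theta)f(v,x)<v.$$

Choose an integer $g\ge1/u$ such that $n=gx$ is an integer and

$$x+\frac{m-1}{g}+\theta(m-x)\le U-v.$$

Then choose a large integer $R$ such that $T=\theta R$ is a multiple of $g$, $T+2g\le R$, and

$$\eta:=vR-2g-(R-T)f(v,x)>0.$$

The server set contains:

- $n+m-1$ *donors* with $(Q,P)=(1,g)$;
- $T(m-x)$ *blockers* with $(Q,P)=(1,R)$;
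- a server $H$ with bandwidth $v$ and period $(N+1)R$, where $N>R/\eta$ is an integer.

Add servers that never release a job, to bring the total to $U$. Give $H$ a long job at time 0. The donors and blockers repeat the following round of length $R$, $N$ times. All their deadlines precede that of $H$.

*Blocking.* Assign $n$ of the donors to residues modulo $g$, at most $m$ to each residue. This is possible because $x<m$. At each integer time in $[0,T)$, release a unit job from every donor of that residue. Add unit jobs from unused blockers to make exactly $m$. This uses each blocker once, and $H$ does not execute before $T$.

*Filling the pool.* Fix a processor $p$. At time $T+g$ all donors are Inactive, and each releases a job. The $m-1$ jobs dispatched on processors other than $p$ execute for one unit. The other $n$ execute for $1/(2n)$ each. By laziness they execute consecutively on $p$, and $H$ then takes $p$ for the rest of the round. By time $T+2g$ these $n$ donors are Inactive, and the last-CPU policy gives $x_p\ge n/g=x$.

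Thus $H$ consumes at most $2g+(R-T)f(v,x)=vR-\eta$ per round. By its deadline it has consumed at most $N(vR-\eta)+R<v(N+1)R$, so it misses that deadline. ∎

**Corollary 1.** *With rule (4), the last-CPU policy and a lazy dispatcher, the largest utilisation bound for server deadlines is 1, for all $m\ge2$ and $u\le1$.*

*Proof.* If $1<U\le m$, (12) fails at $v=u$, $x=1-u$. If $U\le1$, then $1-x\ge v(m-x)/(m-U+v)$ holds at $x=U-v$. It then holds for smaller $x$, because $v/(m-U+v)\le1$. ∎

### 6.5 Proof for balanced reclaiming

**Theorem 4.** *Under (8), balanced reclaiming is safe with every dispatcher.*

*Proof.* Any two pools differ by at most $u$. This holds for empty pools, and is preserved by adding at most $u$ to a smallest pool or subtracting at most $u$ from a largest one. Hence $mx_p\le U_{\mathsf{inact}}+(m-1)u$.

Put $M=m-(m-1)u$. Every rate, capped or not, is at least $(M-U_{\mathsf{inact}})/m$. This gives condition (i) of Lemma 1. By (8), $M-U+U_i\ge mU_i$, which gives condition (ii). ∎

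## 7 Conclusions

Under the original budget rule and lazy dispatching, the placement of inactive bandwidth largely determines how much load can be admitted. The last-CPU policy guarantees server deadlines only up to utilisation 1. For small $u$, the best $k$-way policy loses about $\sqrt{m(m-k)u}$ processors, so a loss linear in $u$ requires $k=m$. Per-processor accounting can avoid the square root by using the floor in (7), or by letting servers collect their bandwidth from the largest pool.

These results concern the ideal algorithms, and we have not evaluated the new rules in a kernel. The exact position of $B_k$ within (2) and (3) remains open for $k<m$, as does the best placement for admission tests that use the periods.

## References

[1] L. Abeni and G. Buttazzo. Integrating multimedia applications in hard real-time systems. *RTSS*, 1998.

[2] L. Abeni, G. Lipari, A. Parri and Y. Sun. Parallel and sequential reclaiming in multicore real-time global scheduling. arXiv:1512.01984, 2015. Conference version: Multicore CPU reclaiming: parallel or sequential? *SAC*, 2016.

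[3] S. Baruah, J. Goossens and G. Lipari. Implementing constant-bandwidth servers upon multiprocessor platforms. *RTAS*, 2002.

[4] S. Funk, J. Goossens and S. Baruah. On-line scheduling on uniform multiprocessors. *RTSS*, 2001.

[5] J. Goossens, S. Funk and S. Baruah. Priority-driven scheduling of periodic task systems on multiprocessors. *Real-Time Systems* 25, 2003.

[6] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45, 1966.

[7] G. Lipari and S. Baruah. Greedy reclamation of unused bandwidth in constant-bandwidth servers. *ECRTS*, 2000.

[8] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6, 1959.

[9] R. Pellizzoni and M. Caccamo. M-CASH: a real-time resource reclaiming algorithm for multiprocessor platforms. *Real-Time Systems* 40, 2008.

[10] C. Phillips, C. Stein, E. Torng and J. Wein. Optimal time-critical scheduling via resource augmentation. *Algorithmica* 32, 2002.

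[11] S. Tang, J. H. Anderson and L. Abeni. On the defectiveness of SCHED_DEADLINE w.r.t. tardiness and affinities, and a partial fix. *RTNS*, 2021.

[12] K. Yang and J. H. Anderson. On the soft real-time optimality of global EDF on multiprocessors: from identical to uniform heterogeneous. *RTCSA*, 2015.

[13] H.-E. Zahaf, G. Lipari and L. Abeni. Migrate when necessary: toward partitioned reclaiming for soft real-time tasks. arXiv:1712.06276, 2017.
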